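# Sharp Thresholds for the Atomic Recovery Property in Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2024) proved that joint sparse representation is subspace-preserving for all test samples exactly when the data satisfy the Atomic Recovery Property (ARP). This criterion compares two implicitly defined norms at every point of a subspace, and it leaves open when the comparison holds. We answer that question for randomly oriented subspaces. With $K$ classes of $n$ samples on $r$-dimensional subspaces of $\mathbb R^d$, ARP has the sharp asymptotic threshold
$$\frac rd=\frac{\log(n/r)}{\log(n/r)+\log(Kn/r)},$$
which depends on neither the number of views nor their correlation. The proof identifies an explicit limit of the multi-view atomic norm, uniformly over a subspace. When $r=o(d)$, this limit reduces ARP to a circumradius inequality and determines which samples are recovered when ARP fails. We apply the results to multi-view clustering and classification.

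## 1 Introduction

Many data sets are well described by a union of subspaces, one for each class. Sparse methods for classification and clustering expand a sample in terms of other samples, and they rely on the expansion using only the correct class [Wright *et al.*, 2009; Elhamifar and Vidal, 2013].

### 1.1 Single-view Subspace-Preserving Recovery

For Basis Pursuit, [Soltanolkotabi and Candès, 2012] gave a sufficient condition for recovering the data points themselves and evaluated it in a random model. [You and Vidal, 2015] gave sufficient conditions for all points of a subspace. Exact deterministic criteria were obtained through duality in [Robinson *et al.*, 2019] and through a nullspace property in [Kaba *et al.*, 2021].

### 1.2 Multi-view Subspace-Preserving Recovery

Joint Sparse Representation (JSR) couples several views through a row-sparsity penalty [Shekhar *et al.*, 2013]. The main theorem of [Wang, 2024] states that JSR succeeds for all test samples if and only if ARP holds. Individual and universal guarantees for a regularized model followed in [Wang *et al.*, 2025].

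Since ARP is an exact criterion, it cannot be weakened for the task it describes. However, it does not reveal which subspace dimensions are admissible, and the geometric test accompanying it reaches only dimensions of about $\sqrt{d/V}$ for $V$ views. Nor does it say which samples remain recoverable when it fails.

### 1.3 Paper Contributions

1. We bound the multi-view atomic norm above and below by an explicit norm, with optimal constants and uniformly over a subspace (Theorem 1).
2. We find the sharp threshold for ARP, including the regime where $r$ is proportional to $d$ (Theorem 2).
3. For $r=o(d)$, we give asymptotically necessary and sufficient geometric conditions, both for ARP and for all individual test samples simultaneously. The samples of the target class may be chosen adversarially (Theorem 3).
4. We prove that uniform recovery of view-consistent samples extends far beyond the range of ARP (Theorem 4).

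These results are asymptotic and concern randomly oriented subspaces, whereas the equivalence in [Wang, 2024] holds for every data set.

### 1.4 Paper Organization

Section 2 sets up the problem. Section 3 proves the main results and compares them with earlier work. Sections 4 and 5 treat clustering and classification, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

A dot marks a multi-view object, as in $\dot y=(y^1,\dots,y^V)$. Its *profile* is $|\dot y|=(\|y^1\|_2,\dots,\|y^V\|_2)$. We put $\langle\dot u,\dot y\rangle=\sum_v\langle u^v,y^v\rangle$ and $\|\dot y\|_2^2=\langle\dot y,\dot y\rangle$.

| Notation | Description |
|---|---|
| $V$, $K$ | numbers of views and classes, $K\ge2$ |
| $n$, $N=Kn$ | samples per class and in total |
| $d$, $r$ | ambient and subspace dimensions in each view |
| $\dot{\mathcal S}_k$, $\mathcal I_k$ | subspaces $(\mathcal S_k^v)_v$ and index set of class $k$ |
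| $\dot A_k$, $\dot A_{-k}$ | samples inside and outside class $k$ |
| $L_0$, $L_1$ | $\log(n/r)$ and $\log(N/r)$ |

Table 1: Main notations.

### 2.2 Atomic Recovery Property

The JSR model is
$$\min_{C\in\mathbb R^{N\times V}}\ \|C\|_{1,2}=\sum_i\|C(i,:)\|_2\quad\text{s.t.}\quad y^v=A^vC(:,v),\ v\in[V].\tag{1}$$
For $\dot y\in\dot{\mathcal S}_k$, a feasible $C$ is a *Multi-view Subspace-Preserving Representation* (MSPR) if its nonzero rows lie in $\mathcal I_k$.

For a dictionary $\dot B$, the multi-view atomic norm $\|\dot y\|_{\dot B}$ is the value of (1) with $\dot B$ in place of $\dot A$, and is $+\infty$ if that problem is infeasible. By duality,
$$\|\dot y\|_{\dot B}=\sup\{\langle\dot u,\dot y\rangle:\|\dot u\|^*_{\dot B}\le1\},\qquad \|\dot u\|_{\dot B}^*=\max_j\Big(\sum_v\langle b_j^v,u^v\rangle^2\Big)^{1/2}.$$
The supremum is attained when it is finite.

**Definition 1** [Wang, 2024]. *The data satisfy ARP if $\|\dot y\|_{\dot A_k}<\|\dot y\|_{\dot A_{-k}}$ for all $k$ and all nonzero $\dot y\in\dot{\mathcal S}_k$.*

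By [Wang, 2024, Theorem 1], ARP holds if and only if every solution of (1) is an MSPR for every such $\dot y$. Define
$$\kappa_k=\sup_{0\ne\dot y\in\dot{\mathcal S}_k}\|\dot y\|_{\dot A_k}\big/\|\dot y\|_{\dot A_{-k}}.$$
Then ARP holds if $\max_k\kappa_k<1$ and fails if $\max_k\kappa_k>1$.

### 2.3 Random Multi-view Model

**Definition 2.** *In the random model, $n\ge r$ and*
$$a_i^v=U_k^vg_i^v/\|g_i^v\|_2,\qquad i\in\mathcal I_k.$$
*The $U_k^v\in\mathbb R^{d\times r}$ are independent uniformly random isometries with ranges $\mathcal S_k^v$. The tuples $(g_i^1,\dots,g_i^V)$ are i.i.d., jointly Gaussian and independent of the isometries, and each $g_i^v$ is standard in $\mathbb R^r$.*

The correlation between views is arbitrary. It includes independent views and *shared coordinates*, where $g_i^1=\dots=g_i^V$. For $V=1$ this is the fully random model of [Soltanolkotabi and Candès, 2012]. Limits are taken along sequences of problems with $r\to\infty$, and "whp" means with probability tending to one.

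We consider three questions.

1. For which dimensions does ARP hold?
2. Which geometric quantity decides it?
3. Which samples are recovered when it fails?

We use Gaussian concentration, the Chernoff bound, and the bound $(3/\tau)^q$ on $\tau$-separated subsets of a $q$-dimensional unit ball, $\tau\le 1$. We also use the following known results.

* **(F1)** The singular values of an $r\times n$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [Foucart and Rauhut, 2013].
* **(F2)** For a unit vector $u$ and a uniformly random isometry $U\in\mathbb R^{d\times r}$, we have $\mathbb P(\|U^Tu\|_2^2\le(1-\eta)r/d)\le e^{-\eta^2r/4}$ [Dasgupta and Gupta, 2003].
* **(F3)** Let $X_{a,b}$ and $Y_{a,b}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{a,b}X_{a',b'}\ge\mathbb EY_{a,b}Y_{a',b'}$, with equality when $a=a'$. Then $\mathbb E\min_a\max_bX_{a,b}\ge\mathbb E\min_a\max_bY_{a,b}$ [Gordon, 1985].

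## 3 Main Results

### 3.1 Limiting Atomic Norm

**Definition 3.** *Let $I(x)=(x-1-\log x)/2$ and $\mathcal X_L=\{x\in[1,\infty)^V:\sum_vI(x_v)\le L\}$ for $L>0$. For $s,t\in\mathbb R^V$, put*
$$\Phi_L(t)=\max_{x\in\mathcal X_L}\Big(\sum_vx_vt_v^2\Big)^{1/2},\qquad\Psi_L(s)=\min_{x\in\mathcal X_L}\Big(\sum_v s_v^2/x_v\Big)^{1/2}.$$

The set $\mathcal X_L$ is compact and convex, so the minimax theorem gives $\Psi_L(s)^2=\max_t\{2\langle s,t\rangle-\Phi_L(t)^2\}$. Thus $\Phi_L$ and $\Psi_L$ are dual norms. Both are monotone in the absolute values of the coordinates, and
$$\langle\dot u,\dot y\rangle\le\Phi_L(|\dot u|)\,\Psi_L(|\dot y|).\tag{2}$$

**Lemma 1.** *(a) If $L'\ge L$, then $\Phi_L\le\Phi_{L'}\le\sqrt{L'/L}\,\Phi_L$.*

*(b) We have $\max\{\|t\|_2,\sqrt{2L}\|t\|_\infty\}\le\Phi_L(t)\le\|t\|_2+\sqrt{2L}\|t\|_\infty$. Consequently $\|s\|_2\le(1+\sqrt{2L})\Psi_L(s)$.*

*Proof.* (a) Clearly $\mathcal X_L\subset\mathcal X_{L'}$. If $x\in\mathcal X_{L'}$, then $\mathbf 1+(L/L')(x-\mathbf 1)$ lies in $\mathcal X_L$ by convexity, and it dominates $(L/L')x$.

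(b) For the lower bounds take $x=\mathbf 1$ and $x=\mathbf 1+2Le_v$. For the upper bound, $2I(x)\ge(\sqrt x-1)^2$ gives $\|\sqrt x-\mathbf 1\|_2\le\sqrt{2L}$ on $\mathcal X_L$, and the triangle inequality applies. The last claim follows by duality. □

### 3.2 Sharp Bounds for the Multi-view Atomic Norm

We begin with four lemmas. The first shows that $\Phi_L(t)$ is a level which Gaussian vectors nearly reach with probability more than $e^{-L}$.

**Lemma 2.** *Let $0<\varepsilon<1/2$, and let $L$ be sufficiently large depending only on $\varepsilon$. If $\zeta\in\mathbb R^V$ is centered Gaussian with $\mathbb E\zeta_v^2\ge t_v^2$ for all $v$, then*
$$\mathbb P\big(\|\zeta\|_2\ge(1-\varepsilon)\Phi_L(t)\big)\ge e^{-(1-\varepsilon/4)L}.$$

*Proof.* Assume $t\neq0$, and let $\lambda_v^2$ be the eigenvalues of the covariance. Its diagonal is a convex combination of permutations of $(\lambda_v^2)_v$. Since $\Phi_L^2$ is convex and symmetric in the squared coordinates, $\Phi_L(\lambda)\ge\Phi_L(t)$. Moreover, $\|\zeta\|_2^2$ has the law of $F=\sum_v\lambda_v^2z_v^2$ under the standard Gaussian measure $P$.

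By Lemma 1(a), some $x\in\mathcal X_{(1-\varepsilon)L}$ satisfies $\sum_vx_v\lambda_v^2\ge(1-\varepsilon)\Phi_L(\lambda)^2$. Choose $R=R(\varepsilon)$ with $(s-1)/2\le(1+\varepsilon/2)I(s)$ for all $s>R$. Let $Q$ be the product measure under which
$$z_v\sim\mathcal N(0,x_v)\ \text{ if }x_v\le R,\qquad z_v\sim\mathcal N(\sqrt{x_v-1},1)\ \text{ if }x_v>R.$$
Then $\mathbb E_Qz_v^2=x_v$ and $\mathbb E_Qz_v^4\le3x_v^2$, so $\mathbb E_QF^2\le3(\mathbb E_QF)^2$. By the Paley–Zygmund inequality, the event $\mathcal E=\{F\ge(1-\varepsilon)^2\Phi_L(\lambda)^2\}$ has $Q(\mathcal E)\ge\varepsilon^2/3$.

The variable $\Lambda=\log(dQ/dP)$ is a sum of independent terms. Under $Q$, the mean and variance of the $v$-th term are $I(x_v)$ and $(x_v-1)^2/2$ in the first case, and $(x_v-1)/2$ and $x_v-1$ in the second. Each variance is at most $C_\varepsilon I(x_v)$. Hence $\mathbb E_Q\Lambda\le(1-\varepsilon/2)L$ and $\operatorname{Var}_Q\Lambda\le C_\varepsilon L$.

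For large $L$, Chebyshev's inequality gives $Q(\Lambda>(1-\varepsilon/3)L)\le\varepsilon^2/6$. Therefore $P(\mathcal E)\ge(\varepsilon^2/6)e^{-(1-\varepsilon/3)L}\ge e^{-(1-\varepsilon/4)L}$. □

The next lemma bounds a localized Gaussian width. For ordinary convex hulls, such bounds follow from Maurey's sampling argument [Bellec, 2019]. We combine that argument with the Donsker–Varadhan variational inequality, as in PAC-Bayesian analysis, to obtain the exact constant for several views.

**Lemma 3.** *Let $\dot B$ have $M$ samples whose views are unit vectors, and let $m\ge1$ be an integer with $\binom{M+m-1}{m}\le e^{mL}$. For $t\in(0,\infty)^V$, $\beta>0$ and independent standard Gaussian vectors $g^v$,*
$$\mathbb E\max\Big\{\sum_vt_v\langle g^v,y^v\rangle:\|\dot y\|_{\dot B}\le1,\ \|\dot y\|_2\le\beta\Big\}\le\Big(1+\frac{m\beta^2}2\Big)\Phi_L(t).$$

*Proof.* By continuity, choose $\mu\in(0,\|t\|_\infty^{-2})$ so that $x_v=1/(1-\mu t_v^2)$ satisfies $\sum_vI(x_v)=L$. Put $F=(\sum_vx_vt_v^2)^{1/2}\le\Phi_L(t)$ and $\lambda=\mu F$. Since $x_v-1=\mu t_v^2x_v$,
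$$2L+\sum_v\log x_v=\mu F^2.\tag{3}$$

Let $\pi$ be the law of an $m\times V$ matrix with independent entries $z_{sv}\sim\mathcal N(0,x_v-1)$. For $J=(j_1,\dots,j_m)\in[M]^m$, define
$$X^v=\sum_{s=1}^mz_{sv}b^v_{j_s},\qquad Z_J=\int\exp\big(\langle\dot g,\dot X\rangle-\|\dot X\|_2^2/2\big)\,d\pi(z).$$
Each $Z_J$ has mean one and depends only on the multiset of $J$. Hence $H=\max_J\log Z_J$ satisfies $\mathbb EH\le mL$.

Fix $\dot g$ and an admissible $\dot y$. Write $y^v=\sum_jp_jw_{jv}b_j^v$, where $p$ is a probability vector and $\|w_j\|_2\le1$. The numbers $q_v=\sum_jp_jw_{jv}^2$ satisfy $\sum_vq_v\le1$. Let $\nu_J$ be the law with independent entries $z_{sv}\sim\mathcal N(\lambda t_vw_{j_sv},\,1-1/x_v)$. Jensen's inequality gives
$$H\ge\log Z_J\ge\mathbb E_{\nu_J}\big[\langle\dot g,\dot X\rangle-\|\dot X\|_2^2/2\big]-\mathrm{KL}(\nu_J\|\pi).\tag{4}$$

Average (4) over independent indices $j_s\sim p$. Then $X^v$ is a sum of $m$ i.i.d. vectors with mean $\lambda t_vy^v$, so
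$$\begin{aligned}
\mathbb E\langle\dot g,\dot X\rangle&=m\lambda\sum_vt_v\langle g^v,y^v\rangle,\\
\mathbb E\|\dot X\|_2^2&\le m^2\lambda^2\beta^2/\mu+m\sum_v\big(\lambda^2t_v^2q_v+1-1/x_v\big),\\
2\,\mathbb E\,\mathrm{KL}(\nu_J\|\pi)&=m\sum_v\Big(\frac{\lambda^2t_v^2q_v}{x_v-1}+\frac1{x_v}-1+\log x_v\Big).
\end{aligned}$$
Using $t_v^2x_v/(x_v-1)=1/\mu$, we obtain
$$\lambda\sum_vt_v\langle g^v,y^v\rangle\le\frac Hm+\frac12\sum_v\log x_v+\frac{\lambda^2}{2\mu}(1+m\beta^2).$$
The right side does not depend on $\dot y$. By (3), its expectation over $\dot g$ is at most $\mu F^2(1+m\beta^2/2)$. Dividing by $\lambda$ finishes the proof. □

We now adapt the "escape through a mesh" argument of [Gordon, 1988]. Comparisons involving several independent Gaussian matrices also appear in [Akhtiamov *et al.*, 2024].

**Lemma 4.** *For $0<\varepsilon<1/2$ there is $c>0$ with the following property. Suppose $1/c\le L\le cd$, $V\le cd$ and $r\le(1-\varepsilon)d$. Let $\dot B$ be any fixed dictionary of $M\le de^L$ samples with unit views in $\mathbb R^d$. Let $\mathcal S^1,\dots,\mathcal S^V$ be independent uniformly random $r$-dimensional subspaces. With probability at least $1-e^{-cd}$,*
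$$\|\dot y\|_{\dot B}\ge(1-\varepsilon)\sqrt{d-r}\,\Psi_L(|\dot y|)\quad\text{for all }\dot y\in\dot{\mathcal S}.\tag{5}$$

*Proof.* Put $p=d-r$, $\eta=\varepsilon/5$, $\gamma=(1+4\eta)/\sqrt p$ and $\beta=6\sqrt{L/p}$. Realize $\mathcal S^v$ as the kernel of a $p\times d$ standard Gaussian matrix $G^v$. Throughout, $c$ is small depending on $\varepsilon$.

**Step 1: reduction to finitely many weights.** Take a maximal $\eta$-separated subset $\mathcal T$ of $\{t\in(0,\infty)^V:\Phi_L(t)\le1\}$ in the norm $\Phi_L$. It has at most $(3/\eta)^V$ elements, and $\max_{t\in\mathcal T}\langle t,s\rangle\ge(1-\eta)\Psi_L(s)$ for $s\ge0$. Define
$$\Omega_t=\{\dot y:\|\dot y\|_{\dot B}\le1,\ \|\dot y\|_2\le\beta,\ \langle t,|\dot y|\rangle=\gamma\},\qquad f_t=\min_{\dot y\in\Omega_t}\sum_vt_v\|G^vy^v\|_2,$$
ignoring those $t$ for which $\Omega_t$ is empty.

Suppose (5) fails at $\dot y$. Rescale so that $\Psi_L(|\dot y|)=1/((1-\varepsilon)\sqrt p)$. Then $\|\dot y\|_{\dot B}<1$, and $\|\dot y\|_2\le\beta$ by Lemma 1(b). Since $(1-\eta)/(1-5\eta)\ge1+4\eta$, some $t\in\mathcal T$ has $\langle t,|\dot y|\rangle\ge\gamma$. Shrinking $\dot y$ puts it in $\Omega_t$, so $f_t=0$.

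**Step 2: the mean of $f_t$.** Let $m=\lfloor\eta/\beta^2\rfloor\ge\eta\varepsilon d/(72L)$. Then
$$\binom{M+m-1}m\le\big(e(1+M/m)\big)^m\le e^{m(1+\eta/2)L}.$$
Lemmas 3 and 1(a) give
$$\mathbb E\max_{\dot y\in\Omega_t}\sum_vt_v\langle g^v,y^v\rangle\le(1+\eta/2)^{3/2}\le1+\eta.$$

For $\dot y\in\Omega_t$ and unit vectors $w^v\in\mathbb R^p$, consider
$$X_{\dot y,\dot w}=\sum_vt_v\big(\langle w^v,G^vy^v\rangle+\xi_v\|y^v\|_2\big),\qquad Y_{\dot y,\dot w}=\sum_vt_v\big(\|y^v\|_2\langle h^v,w^v\rangle-\langle g^v,y^v\rangle\big),$$
where all $G^v,\xi_v,h^v,g^v$ are independent standard Gaussians. The covariance of $X$ minus that of $Y$ equals
$$\sum_vt_v^2\big(1-\langle w^v,w'^v\rangle\big)\big(\|y^v\|_2\|y'^v\|_2-\langle y^v,y'^v\rangle\big).$$
This is nonnegative and vanishes when $\dot y=\dot y'$. By (F3),
$$\begin{aligned}\mathbb Ef_t&\ge\gamma\big(\mathbb E\min_v\|h^v\|_2-\mathbb E\max_v|\xi_v|\big)-(1+\eta)\\&\ge\gamma\big(\sqrt p-1-2\sqrt{2\log(2V)}\big)-(1+\eta)\ \ge\ 2\eta.\end{aligned}$$

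**Step 3: concentration.** As a function of $(G^v)_v$, the variable $f_t$ has Lipschitz constant at most $\|t\|_\infty\beta\le\beta/\sqrt{2L}=\sqrt{18/p}$. Hence $\mathbb P(f_t=0)\le e^{-\eta^2p/9}$. A union bound over $\mathcal T$ finishes the proof. □

The reverse estimate extends the classical fact that a random polytope contains a large ball [Gluskin, 1989; Litvak *et al.*, 2005].

**Lemma 5.** *For $0<\varepsilon<1/2$ there is $c>0$ with the following property. Let $\dot B$ consist of $K'\ge1$ classes of the random model. Put $M=K'n$, $L=\log(M/d)$ and $W=Vd\log(M/r)$. Suppose $L\ge1/c$, $\log(MV)\le cr$ and $W\le de^{cL}$. Suppose also that $r=d$ or $W\le cK'r$. With probability at least $1-e^{-cr}$, all $\dot u,\dot y\in(\mathbb R^d)^V$ satisfy*
$$\Phi_L(|\dot u|)\le\frac{\sqrt d}{1-\varepsilon}\|\dot u\|_{\dot B}^*,\qquad\|\dot y\|_{\dot B}\le\frac{\sqrt d}{1-\varepsilon}\Psi_L(|\dot y|).\tag{6}$$

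*Proof.* The second inequality follows from the first and (2). Put $\eta=\varepsilon/4$, and for a sample $i$ of class $k$ let
$$\zeta_i(\dot u)=\big(\langle U_k^vg_i^v,u^v\rangle/\sqrt r\big)_v.$$
Except with probability $MVe^{-\eta^2r/2}+2K'Ve^{-n/2}$, all $\|g_i^v\|_2$ are at most $(1+\eta)\sqrt r$, and each matrix $(g_i^v)_{i\in\mathcal I_k}$ has norm at most $3\sqrt n$. In that case, for all $\dot u$,
$$\max_i\|\zeta_i(\dot u)\|_2\le(1+\eta)\|\dot u\|_{\dot B}^*,\qquad\sum_i\|\zeta_i(\dot u)\|_2^2\le\frac{9M}r\|\dot u\|_2^2.\tag{7}$$

**Step 1: a fixed direction.** Let $\Phi_L(|\dot u|)=1$. Call class $k$ good if $\|(U_k^v)^Tu^v\|_2\ge(1-\eta)\sqrt{r/d}\,\|u^v\|_2$ for all $v$. If $r=d$, every class is good. Otherwise, by (F2), fewer than half are good with probability at most
$$(4Ve^{-\eta^2r/4})^{K'/2}\le e^{-\eta^2K'r/16}.$$

Condition on isometries for which at least half the classes are good. By Lemma 2, each sample of a good class independently satisfies
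$$\|\zeta_i(\dot u)\|_2\ge(1-\eta)^2/\sqrt d\tag{8}$$
with probability at least $e^{-(1-\eta/4)L}$. The expected number of such samples is at least $de^{\eta L/4}/2\ge2d$. So at least $d$ samples satisfy (8), except with probability $\exp(-de^{\eta L/4}/16)$.

**Step 2: all directions.** Let $\tau=\eta\sqrt{r/M}/3$. The unit sphere of the norm $\Phi_L(|\cdot|)$ has a $\tau$-net of size at most $(3/\tau)^{dV}\le e^W$. By the assumptions on $W$, with probability at least $1-e^{-cr}$, the bounds (7) hold and Step 1 succeeds at every net point.

Let $\dot u'$ lie on the sphere within distance $\tau$ of a net point $\dot u$. Lemma 1(b) and (7) give $\sum_i\|\zeta_i(\dot u-\dot u')\|_2^2\le\eta^2$. Thus one of the $d$ samples satisfying (8) has $\|\zeta_i(\dot u-\dot u')\|_2\le\eta/\sqrt d$. It follows that
$$\sqrt d\,\|\dot u'\|^*_{\dot B}\ge(1-3\eta)/(1+\eta)\ge1-\varepsilon.\qquad\square$$

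**Theorem 1.** *In the random model put $L=\log(N/d)$. Assume $r\le d/2$, $L\to\infty$, and*
$$\log(NV)=o(r),\quad V=o(d),\quad VL_1=e^{o(L)},\quad VdL_1=o(Kr).\tag{9}$$
*Then whp, simultaneously for all $k$ and all $\dot y\in\dot{\mathcal S}_k$,*
$$(1-o(1))\sqrt{d-r}\,\Psi_L(|\dot y|)\ \le\ \|\dot y\|_{\dot A_{-k}}\ \le\ (1+o(1))\sqrt d\,\Psi_L(|\dot y|).$$

*Proof.* The subspaces $\dot{\mathcal S}_k$ are independent of $\dot A_{-k}$, so Lemma 4 applies conditionally on $\dot A_{-k}$. Lemma 5 applies with $K'=K-1$. Its value of $L$ differs from ours by $O(1)$, which Lemma 1(a) absorbs. Since $\log K=o(r)$, we can take a union bound over $k$. Finally let $\varepsilon\to0$ sufficiently slowly. □

**Remark 1.** The assumptions hold, for example, when $r=d^a$ and $K=d^b$ with $0<a<1<a+b$, $n$ is polynomial in $d$, and $V=d^{o(1)}$. Both constants are optimal. Lemma 4 applied to random lines shows that a typical direction attains $\sqrt d$. The vector in Step 2 of the proof of Theorem 2 attains $\sqrt{d-r}$.

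The same lemmas describe one view of one class.

**Corollary 1.** *Assume $n/r\to\infty$ and $\log n=o(r)$. For fixed $k$, $v$ and $\varepsilon>0$, each of the following has probability $1-e^{-\Omega(r)}$.*

*(a) Every $u\in\mathcal S_k^v$ satisfies $\|u\|_2\le(1+\varepsilon)\sqrt{r/(2L_0)}\,\max_{i\in\mathcal I_k}|\langle a_i^v,u\rangle|$.*

*(b) For a unit vector $\xi$ independent of $(g_i^v)_{i\in\mathcal I_k}$, we have $\|U_k^v\xi\|_{A_k^v}\ge(1-\varepsilon)\sqrt{r/(2L_0)}$.*

*Proof.* Work in the coordinate space $\mathbb R^r$ with one view, where $\Phi_{L_0}(1)=(1+o(1))\sqrt{2L_0}$ by Lemma 1(b). Part (a) is Lemma 5 for one class filling the ambient space. For (b), rotation invariance of the $g_i^v$ lets us take $\xi$ uniformly random. Apply Lemma 4 to the line it spans. □

### 3.3 Sharp Threshold for ARP

**Theorem 2.** *In the random model assume $n/r\to\infty$, $\log N=o(r)$, $V=o(d)$ and $\log V=o(L_1)$. Fix $0<\varepsilon<1$ and put*
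$$\delta^*=\frac{\log(n/r)}{\log(n/r)+\log(N/r)}.$$

*(i) If $r/d\le(1-\varepsilon)\delta^*$, then ARP holds whp. Thus every solution of (1) is an MSPR for all test samples of all classes.*

*(ii) If $r/d\ge(1+\varepsilon)\delta^*$, then ARP fails whp.*

*Proof.* Note that $\delta^*\le1/2$ and $\delta^*/(1-\delta^*)=L_0/L_1$.

**Step 1: proof of (i).** Lemma 4 with $L=L_1$ shows that whp, for all $k$ and $\dot y\in\dot{\mathcal S}_k$,
$$\|\dot y\|_{\dot A_{-k}}\ge(1-o(1))\sqrt{d-r}\,\Psi_{L_1}(|\dot y|).\tag{10}$$
We claim that whp, for all $k$ and $\dot u\in\dot{\mathcal S}_k$,
$$\Phi_{L_1}(|\dot u|)\le(1+o(1))\sqrt{rL_1/L_0}\,\|\dot u\|_{\dot A_k}^*.\tag{11}$$
By passing to subsequences, it suffices to treat two cases.

First suppose $L_0/L_1$ is bounded away from zero. Then $VL_0=e^{o(L_0)}$, so Lemma 5 applies to class $k$ in its coordinate spaces $\mathbb R^r$. It gives $\Phi_{L_0}(|\dot u|)\le(1+o(1))\sqrt r\,\|\dot u\|^*_{\dot A_k}$, and Lemma 1(a) yields (11).

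Next suppose $L_0/L_1\to0$. By (F1) and concentration of $\|g_i^v\|_2$, each $A_k^v$ has $r$-th singular value at least $\sqrt{n/r}/2$. Hence
$$\|\dot u\|_2^2\le\frac{4r}n\sum_{i\in\mathcal I_k}\sum_v\langle a_i^v,u^v\rangle^2\le4r\big(\|\dot u\|_{\dot A_k}^*\big)^2.$$
Corollary 1(a) bounds $\max_v\|u^v\|_2$. Lemma 1(b) then gives
$$\Phi_{L_1}(|\dot u|)\le\big(2\sqrt r+(1+o(1))\sqrt{rL_1/L_0}\big)\|\dot u\|_{\dot A_k}^*,$$
which is (11).

In both cases, at any fixed accuracy, the total failure probability is at most $NVe^{-\Omega(r)}=o(1)$.

By (2) and (11), $\|\dot y\|_{\dot A_k}\le(1+o(1))\sqrt{rL_1/L_0}\,\Psi_{L_1}(|\dot y|)$. Together with (10), this gives
$$\max_k\kappa_k^2\le(1+o(1))\frac{rL_1}{(d-r)L_0}\le1-\varepsilon+o(1).$$

**Step 2: proof of (ii).** We use test samples that vanish outside the first view. If $r>d/2$, there is a nonzero $y\in\mathcal S_1^1\cap\mathcal S_2^1$. ARP would imply
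$$\|y\|_{A_1^1}<\|y\|_{A_{-1}^1}\le\|y\|_{A_2^1}<\|y\|_{A_{-2}^1}\le\|y\|_{A_1^1},$$
which is impossible.

Now let $r\le d/2$. The hypothesis forces $L_1\ge(1+2\varepsilon)L_0$, so $\log K=L_1-L_0\ge\varepsilon L_1/2$. It also gives $d/r\le1/\delta^*\le2L_1$. Consequently
$$\log\big((K-1)n/d\big)=(1+o(1))L_1,\qquad dL_1=o(Kr).$$
Lemma 5 therefore applies to the single-view dictionary $A_{-1}^1$. Whp,
$$\|z\|_{A^1_{-1}}\le(1+o(1))\sqrt{d/(2L_1)}\,\|z\|_2\quad\text{for all }z\in\mathbb R^d.$$

Let $b$ be the first column of $A_2^1$, let $P$ be the projection onto $\mathcal S_1^1$, and put $y=Pb/\|Pb\|_2$. Whp, $\langle y,b\rangle^2=\|Pb\|_2^2=r/d+o(1)$. Write $y=\langle y,b\rangle b+z$, so that $\|z\|_2^2=1-r/d+o(1)$. The first term has atomic norm at most one. Since $L_1=o(d)$,
$$\|y\|_{A_{-1}^1}\le1+\|z\|_{A_{-1}^1}\le(1+o(1))\sqrt{(d-r)/(2L_1)}.$$

The vector $(U_1^1)^Ty$ is independent of the coordinates of class 1. Corollary 1(b) thus gives $\|y\|_{A_1^1}\ge(1-o(1))\sqrt{r/(2L_0)}$. Hence
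$$\kappa_1^2\ge(1-o(1))\frac{rL_1}{(d-r)L_0}\ge1+\varepsilon-o(1).\qquad\square$$

**Remark 2.** For fixed $K$ the threshold is $r/d=1/2$, so ARP holds essentially until the subspaces are forced to intersect. For $n=r^{1+a}$ and $K=r^b$ it is $a/(2a+b)$.

**Remark 3.** Part (i) does not follow by treating the views separately. Take $V\ge2$ samples in class $k$, with $a_i^v=e_2$ if $i=v$ and $a_i^v=e_1$ otherwise. Take two outside samples equal to $\alpha e_2\pm\sqrt{1-\alpha^2}\,e_3$ in every view, where $0<\alpha<1$. On $\dot{\mathcal S}_k$ the outside norm is finite only at $\dot y=(s_ve_2)_v$. There the inside and outside norms are $\|s\|_1$ and $\|s\|_2/\alpha$. Each view alone has constant $\alpha$, but $\kappa_k=\alpha\sqrt V$.

### 3.4 Geometric Characterization and Recovery beyond ARP

**Definition 4.** *Let $\mathcal P_k=\{\dot u\in\dot{\mathcal S}_k:\|\dot u\|_{\dot A_k}^*\le1\}$. A certificate of $\dot y\in\dot{\mathcal S}_k$ is a point $\dot u\in\mathcal P_k$ with $\langle\dot u,\dot y\rangle=\|\dot y\|_{\dot A_k}$. Put*
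$$R_L(\dot A_k)=\max_{\dot u\in\mathcal P_k}\Phi_L(|\dot u|),\qquad R_L(\dot y)=\min\{\Phi_L(|\dot u|):\dot u\text{ is a certificate of }\dot y\}.$$

Thus $R_L(\dot A_k)$ is the circumradius of $\mathcal P_k$ in the norm $\Phi_L(|\cdot|)$. Neither quantity involves the positions of the outside samples. The next lemma is a version of the usual dual certificate argument.

**Lemma 6.** *Let $0\ne\dot y\in\dot{\mathcal S}_k$.*

*(a) If $\|\dot z\|_{\dot A_{-k}}\ge a\Psi_L(|\dot z|)$ on $\dot{\mathcal S}_k$ and $R_L(\dot y)<a$, then every solution of (1) is an MSPR.*

*(b) If $\Phi_L(|\dot w|)\le b\|\dot w\|^*_{\dot A_{-k}}$ for all $\dot w$ and $R_L(\dot y)>b$, then no solution is an MSPR.*

*Proof.* (a) Take a certificate $\dot u$ with $\Phi_L(|\dot u|)<a$. Let $C$ be feasible with outside block $C_{-k}\ne0$, and let $\dot z$ be the contribution of that block. Then $\dot z\in\dot{\mathcal S}_k$, and (2) gives $\langle\dot u,\dot z\rangle<\|C_{-k}\|_{1,2}$. Hence
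$$\|C\|_{1,2}\ge\langle\dot u,\dot y-\dot z\rangle+\|C_{-k}\|_{1,2}>\|\dot y\|_{\dot A_k},$$
so $C$ is not optimal.

(b) If some solution is an MSPR, the value of (1) is $\|\dot y\|_{\dot A_k}$. Let $\dot w$ be a dual optimum of (1). Its projection $\dot u$ onto $\dot{\mathcal S}_k$ is a certificate, and $\Phi_L(|\dot u|)\le\Phi_L(|\dot w|)\le b$. This is a contradiction. □

**Theorem 3.** *Assume the hypotheses of Theorem 1 and $r=o(d)$, and fix $\varepsilon>0$. Whp the following hold for every $k$. They remain true if $\dot A_k$ is replaced by any samples spanning $\dot{\mathcal S}_k$, even ones chosen after seeing $\dot A_{-k}$.*

*(i) $(1-\varepsilon)R_L(\dot A_k)\le\sqrt d\,\kappa_k\le(1+\varepsilon)R_L(\dot A_k)$.*

*(ii) For all nonzero $\dot y\in\dot{\mathcal S}_k$ simultaneously, every solution of (1) is an MSPR if $R_L(\dot y)<(1-\varepsilon)\sqrt d$, and none is if $R_L(\dot y)>(1+\varepsilon)\sqrt d$.*

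*Proof.* The events in Theorem 1, and (6) for $\dot A_{-k}$, involve only $\dot{\mathcal S}_k$ and $\dot A_{-k}$. On them, $\|\dot y\|_{\dot A_{-k}}=(1+o(1))\sqrt d\,\Psi_L(|\dot y|)$ uniformly on $\dot{\mathcal S}_k$. Part (i) follows from
$$\sup_{0\ne\dot y\in\dot{\mathcal S}_k}\frac{\|\dot y\|_{\dot A_k}}{\Psi_L(|\dot y|)}=\max_{\dot u\in\mathcal P_k}\ \sup_{0\ne\dot y\in\dot{\mathcal S}_k}\frac{\langle\dot u,\dot y\rangle}{\Psi_L(|\dot y|)}=R_L(\dot A_k).$$
Part (ii) follows from Lemma 6. □

With shared coordinates, the natural test samples are *view-consistent*, meaning that $y^v=U_k^v\xi$ for a single nonzero $\xi\in\mathbb R^r$. For these samples, additional views enlarge the range of recovery.

**Theorem 4.** *Assume shared coordinates, $n/r\to\infty$, $\log N=o(r)$ and $V=o(d)$. Fix $0<\varepsilon<1$, and let $\psi\ge1$ solve $\psi-1-\log\psi=2L_1/V$.*

*(i) If $r\le(1-\varepsilon)d$ and $r/(d-r)\le(1-\varepsilon)\,2L_0/\psi$, then whp every solution of (1) is an MSPR for all view-consistent samples of all classes.*

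*(ii) Suppose the hypotheses of Theorem 3 also hold and $r/(d-r)\ge(1+\varepsilon)\,2L_0/\psi$. Then for any fixed $k$ and $\xi$, whp no solution is an MSPR.*

*Proof.* Jensen's inequality gives $\Phi_{L_1}(\mathbf 1)=\sqrt{V\psi}$, and the choice $x=\psi\mathbf 1$ gives $\Psi_{L_1}(\mathbf 1)\le\sqrt{V/\psi}$.

Normalize $\|\xi\|_2=1$. Put $h=\|U_k^1\xi\|_{A_k^1}$, and let $U_k^1w$ be a single-view certificate. Repeating an optimal coefficient vector in all views gives $\|\dot y\|_{\dot A_k}\le\sqrt Vh$. The point $\dot u$ with $u^v=U_k^vw/\sqrt V$ lies in $\mathcal P_k$ and has $\langle\dot u,\dot y\rangle=\sqrt Vh$. It is therefore a certificate, and $\|\dot y\|_{\dot A_k}=\sqrt Vh$. Using this certificate for the upper bound and (2) for the lower bound, we get
$$\sqrt\psi\,h\le R_{L_1}(\dot y)\le\sqrt\psi\,\|w\|_2.$$

For (i), Corollary 1(a) gives $R_{L_1}(\dot y)\le(1+o(1))\sqrt{r\psi/(2L_0)}$ for all $k$ and $\xi$. Lemma 4 gives (10), and Lemma 6(a) applies.

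For (ii), Corollary 1(b) gives $R_{L_1}(\dot y)^2\ge(1+\varepsilon-o(1))d$. Here $d/r=O(\psi)=O(L_1)$, so $L=(1+o(1))L_1$. Lemma 1(a) and Theorem 3(ii), with a smaller $\varepsilon$, finish the proof. □

**Remark 4.** If $V=o(L_1)$, then $\psi\sim2L_1/V$. The bound in (i) becomes $r/(d-r)<VL_0/L_1$, which is $V$ times the corresponding threshold for ARP. If $VL_0/L_1\to\infty$, every fixed ratio $r/d<1$ is admissible.

### 3.5 Comparison with Prior Works

**Comparison to [Wang, 2024].** Theorem 3 of that paper deduces ARP from $\mu_MR_M<1$. Here $R_M=\max_{\dot u\in\mathcal P_k}\max_v\|u^v\|_2$, and $\mu_M$ is the largest Euclidean norm of the projection of an outside sample onto $\dot{\mathcal S}_k$. In the setting of Theorem 2, (F2) and Corollary 1(b) give whp
$$\mu_M^2\ge(1-o(1))Vr/d,\qquad R_M^2\ge(1-o(1))\,r/(2L_0).$$
That test therefore requires $Vr^2\le(2+o(1))dL_0$. Theorem 2 reaches $r$ proportional to $d$, loses nothing in $V$, and has a matching converse.

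**Comparison to [You and Vidal, 2015; Robinson *et al.*, 2019; Kaba *et al.*, 2021].** The principal recovery condition of the first paper is the case $V=1$ of the test above. The other two give exact single-view criteria for recovering all points. Theorem 2 with $V=1$ determines when those criteria hold for all classes of the random model.

**Comparison to [Soltanolkotabi and Candès, 2012].** Their Theorem 1.2 recovers the data points in one view when $r<dL_0/(96\log N)$ and $n/r$ is large. For fixed $K$ and $n=r^{1+a}$, their refined bound is $r/d<a/(48(1+a))$. We obtain $r/d<1/2$ for all points of the subspaces. Their result is non-asymptotic and also covers bounded $n/r$, which Theorem 2 does not.

**Comparison to [Eldar and Rauhut, 2010; Heckel and Bölcskei, 2012].** These works show that joint sparse recovery gains nothing from extra measurement vectors in the worst case, but does gain for random coefficients on linearly independent atoms. Theorems 2 and 4 exhibit a similar contrast for overcomplete classes. In Theorem 4 the gain is uniform over view-consistent samples.

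| Reference | Multi-view | All test samples | Range in the random model | Sharp |
|---|---|---|---|---|
| [Soltanolkotabi and Candès, 2012] | × | × | $r\lesssim dL_0/\log N$ | × |
| [You and Vidal, 2015], principal condition | × | ✓ | $r\lesssim\sqrt{dL_0}$ | × |
| [Wang, 2024], Theorem 3 | ✓ | ✓ | $r\lesssim\sqrt{dL_0/V}$ | × |
| Theorem 2 | ✓ | ✓ | $r<dL_0/(L_0+L_1)$ | ✓ |

Table 2: Subspace dimensions covered by explicit conditions.

## 4 Application to Multi-view Subspace Clustering

Multi-view Sparse Subspace Clustering (MSSC), as formulated in [Wang, 2024], solves (1) for each sample after removing that sample from the dictionary. It links two samples when one appears in the representation of the other.

**Theorem 5.** *Under the hypotheses of Theorem 2(i) or Theorem 4(i), whp MSSC links no two samples from different classes.*

*Proof.* Removing a sample of class $k$ does not affect (10). For the remaining $n-1$ samples, we use (11) in the first setting and Corollary 1(a) in the second. At fixed accuracy these estimates fail with probability $e^{-\Omega(r)}$, so whp they hold for all $N$ removals. With shared coordinates, the removed sample is view-consistent. The proofs of Theorems 2(i) and 4(i) now apply to each removal. □

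**Remark 5.** Take shared coordinates, $K=V=2$, $n=r^2$ and $r=0.6d$. MSSC succeeds by Theorem 5. However, the subspaces intersect, so every leave-one-out data set violates ARP. Thus only the "if" direction of [Wang, 2024, Theorem 4], which is the direction proved there, holds in general.

## 5 Application to Multi-view Subspace Classification

Multi-view Subspace Classification (MSC) solves (1) and selects the class $l$ minimizing the residual $\sum_v\|y^v-A_l^vC(\mathcal I_l,v)\|_2$.

**Theorem 6.** *Under the hypotheses of Theorem 2(i), whp MSC correctly classifies every nonzero sample in $\bigcup_k\dot{\mathcal S}_k$. Under those of Theorem 4(i), whp it correctly classifies every view-consistent sample.*

*Proof.* In both cases every solution is an MSPR. The correct class then has residual zero, while each other class has residual $\sum_v\|y^v\|_2>0$. □

## 6 Conclusions

For randomly oriented subspaces, the multi-view atomic norm is governed by the explicit norm $\Psi_L$. This gives the sharp threshold for ARP and, when $r=o(d)$, an asymptotic description of all recoverable samples. Additional views leave the ARP threshold unchanged but enlarge the range of recovery for view-consistent samples. We have not determined the explicit ARP threshold for bounded $n/r$, or the exact view-consistent threshold when $r$ is proportional to $d$ and $V\ge2$.

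## References

[Akhtiamov *et al.*, 2024] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

[Bellec, 2019] P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 25(4A), 2019.

[Dasgupta and Gupta, 2003] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

[Eldar and Rauhut, 2010] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*, 56(1):505–519, 2010.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11):2765–2781, 2013.

[Foucart and Rauhut, 2013] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

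[Gluskin, 1989] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik*, 64(1):85–96, 1989.

[Gordon, 1985] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[Gordon, 1988] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pages 84–106. Springer, 1988.

[Heckel and Bölcskei, 2012] R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, pages 5180–5188, 2021.

[Litvak *et al.*, 2005] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195(2):491–523, 2005.

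[Robinson *et al.*, 2019] D. P. Robinson, R. Vidal, and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091, 2019.

[Shekhar *et al.*, 2013] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(1):113–126, 2013.

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4):2195–2238, 2012.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

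[Wright *et al.*, 2009] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 31(2):210–227, 2009.

[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. In *ICML*, pages 1585–1593, 2015.
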